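\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\vh}{\operatorname{vech}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\Acl}[1]{A_{\mathrm{cl},#1}}
\newcommand{\Ce}{C_{\mathrm{e}}}
\newcommand{\Cd}{C_{\mathrm{d}}}
\newcommand{\Fk}[1]{F^{(k)}_{\mathrm{#1}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Second Moment Polytopic Systems:\\ A Short Proof of the Stability Equivalence}
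\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability equivalence of Ito and Fujimoto for second moment polytopic (SMP) systems. These are discrete-time linear systems whose random coefficients, given the uncertain parameters, are independent over time and have second moments in a polytope. The theorem says that, under a fixed linear feedback, an SMP system is robustly mean-square stable exactly when a deterministic expanded system is robustly stable. The same holds for exponential stability, with rates $\beta$ and $\beta^2$. The obstacle is that most initial states of the expanded system do not come from an initial state of the SMP system. The original proof decomposes them into ones that do. Here, the expanded system is instead solved from an arbitrary initial state in terms of the random transition matrix. Each direction of the equivalence then follows from one line of norm estimates, with no decomposition, positive semidefiniteness, or eigenvalues. The proof applies unchanged to the uncompressed expanded system. The matrix inequalities that suffice for stability and stabilization are recovered as consequences.
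\end{abstract}

\section{Introduction}

Models of controlled plants often contain random coefficients whose distribution is only partly known. A stability guarantee must then hold in the mean and for every candidate distribution. This study concerns the theorem that reduces such a guarantee to a deterministic one.

For independent and identically distributed (i.i.d.) coefficients, reductions of this kind are classical. Moments of random matrix products have been computed through Kronecker products \cite{Bellman}. Mean-square (MS) stability has been characterized by second moment operators \cite{Koning}, generalized joint spectral radii \cite{Protasov,Ogura}, and Lyapunov inequalities \cite{Hosoe}. Markov jumps and time-varying statistics have been treated with positive operators \cite{Costa,Dragan}.

To allow uncertain distributions, Ito and Fujimoto \cite{IF} introduced second moment polytopic (SMP) systems and their deterministic expanded systems. Their main result \cite[Theorems 1--3]{IF} identifies the robust MS stability of the former with the robust stability of the latter, both asymptotically and at a prescribed exponential rate. Their methods of analysis and design rest on this equivalence.

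The harder direction goes from the stochastic system to the expanded one. The hypothesis concerns initial moments $x_0x_0^\top$, whereas the conclusion concerns all symmetric matrices. In \cite{IF}, mixed moments are bounded by diagonal ones, a general symmetric matrix is expanded in a rank-one basis, and the coefficients of that expansion are estimated. A recent treatment of the i.i.d.\ case \cite[Section 5]{Moussa} bounds a positive semidefinite matrix by its trace and then also uses a rank-one decomposition. Another route, taken for example in \cite[Lemma A.1]{Liu}, uses the fact that a positive map attains its norm at the identity \cite[Chapter 2]{Bhatia}.

This study shows that the passage from special to general initial matrices can be omitted. Its contributions are the following.
\begin{enumerate}
\item We prove \cite[Theorems 1--3]{IF} in full, for time-invariant and time-varying uncertainty, from one solution formula and two estimates. The same estimates serve for asymptotic and exponential stability.
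\item The proof gives slightly more than the original. The dimension factor in the harder direction drops from order $n^{5/2}$ to $\sqrt2\,n$, and the uncompressed expanded system is covered too.
\item We deduce the sufficient conditions for stability and stabilization in \cite[Theorems 4--7]{IF}, so that the path from the model to a feedback gain is self-contained.
\end{enumerate}

The equivalence is due to \cite{IF}, and the tools used here are not new. Expressing a second moment evolution through the random transition matrix is standard; see \cite{Dragan} for the adjoint form. Comparing an expected Kronecker power with the expected norm of a matrix product underlies the spectral radius formulas of \cite{Protasov,Ogura}. Testing MS stability on the coordinate vectors appears in \cite[proof of Theorem 1]{Hosoe}. Our point is that these devices alone prove the whole theorem. Part (iii) follows the method of \cite{Oliveira}, as does \cite{IF}.

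Section \ref{sec:notation} fixes the notation, and Section \ref{sec:problem} recalls the two systems and states two problems. Section \ref{sec:method} solves them, with proofs in the appendices. Section \ref{sec:demo} examines the constants on examples, and Section \ref{sec:conclusion} closes the paper.

\section{Notation}\label{sec:notation}

The symbols below are used throughout.
\begin{itemize}
\item $I_n$ and $e_1,\dots,e_n$: the identity matrix of order $n$ and its columns
\item $[y]_i$, $[X]_{i,j}$, and $[X]_{\bullet,j}$: an entry of $y$, an entry of $X$, and a column of $X$
\item $\|y\|$ and $\|X\|_\Fro$: the Euclidean and Frobenius norms; recall $\|XY\|_\Fro\le\|X\|_\Fro\|Y\|_\Fro$
\item $\vc(X)$: the columns of $X$ stacked into a vector
\item $\vh(X)$: the same stack without the entries above the diagonal
\item $\otimes$: the Kronecker product, for which $\vc(UXV^\top)=(V\otimes U)\vc(X)$
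\item $\Ce$ and $\Cd$: the elimination and duplication matrices, determined by $\Ce\vc(X)=\vh(X)$ for all $X\in\R^{n\times n}$ and $\Cd\vh(X)=\vc(X)$ for all symmetric $X$
\item $\mathcal{C}(Y):=\Ce Y\Cd$: the compression of $Y\in\R^{n^2\times n^2}$
\end{itemize}
For a symmetric $X\in\R^{n\times n}$, the vector $\vh(X)$ lists the $n$ diagonal entries and one entry from each off-diagonal pair. Hence
\begin{equation}\label{eq:norms}
\|\vh(X)\|\le\|X\|_\Fro\le\sqrt2\,\|\vh(X)\|,
\qquad
\tr(X)\le\sqrt n\,\|\vh(X)\|.
\end{equation}

\section{Target systems with problem settings}\label{sec:problem}

The definitions in this section are those of \cite{IF}, except that we do not require probability densities to exist.

\subsection{Second moment polytopic systems}

Let $x_{t+1}=A_tx_t+B_tu_t$ for $t=0,1,\dots$, with random $A_t\in\R^{n\times n}$ and $B_t\in\R^{n\times m}$ and deterministic $x_0\in\R^n$. The feedback $u_t=-Kx_t$ with a fixed $K\in\R^{m\times n}$ gives
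\begin{equation}\label{eq:smp}
x_{t+1}=\Acl{t}x_t,\qquad \Acl{t}:=A_t-B_tK.
\end{equation}
The law of $v_t:=\vc([A_t,B_t])$ depends on an uncertain parameter $\theta_t$ in a set $\mathbb{S}_\theta$. In the time-varying (TV) case, every sequence $(\theta_t)$ in $\mathbb{S}_\theta$ is called \emph{admissible}. In the time-invariant (TI) case, only the constant sequences are. We write $\E$ for the expectation given this sequence.

\begin{assumption}[\textbf{Second moment polytope}]\label{ass:smp}
There are symmetric matrices $M^{(1)},\dots,M^{(N)}$ and a map $\phi$ from $\mathbb{S}_\theta$ to the probability simplex in $\R^N$ such that, given any admissible sequence, $v_0,v_1,\dots$ are independent and
\begin{equation}\label{eq:moment}
\E[v_tv_t^\top]=\sum_{k=1}^N[\phi(\theta_t)]_kM^{(k)}.
\end{equation}
\end{assumption}

This assumption is in force in all statements below.

\begin{definition}[\textbf{Stability of the SMP system}]
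The system \eqref{eq:smp} is robustly MS stable if $\E[\|x_t\|^2]\to0$ for every $x_0$ and every admissible sequence. It is exponentially robustly MS stable with rate $\beta\in(0,1)$ if some $\alpha>0$ satisfies
\begin{equation}\label{eq:ems}
\E[\|x_t\|^2]\le\alpha^2\beta^{2t}\|x_0\|^2
\end{equation}
for all $x_0$, all admissible sequences, and all $t$.
\end{definition}

\subsection{Expanded systems}

Partition $M^{(k)}$ into $n\times n$ blocks $M^{(k)}_{i,j}$ with $1\le i,j\le n+m$. For $1\le i,j\le n$ and $1\le i',j'\le m$, define four matrices by their columns:
\begin{equation}\label{eq:columns}
\begin{aligned}
{}[\Fk{aa}]_{\bullet,n(j-1)+i}&:=\vc(M^{(k)}_{i,j}),
&[\Fk{ab}]_{\bullet,m(j-1)+i'}&:=\vc(M^{(k)}_{n+i',j}),\\
{}[\Fk{ba}]_{\bullet,n(j'-1)+i}&:=\vc(M^{(k)}_{i,n+j'}),
&[\Fk{bb}]_{\bullet,m(j'-1)+i'}&:=\vc(M^{(k)}_{n+i',n+j'}).
\end{aligned}
\end{equation}
They are combined into
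\begin{equation}\label{eq:Fk}
F^{(k)}(K):=\Fk{aa}-\Fk{ab}(I_n\otimes K)-\Fk{ba}(K\otimes I_n)+\Fk{bb}(K\otimes K).
\end{equation}

\begin{definition}[\textbf{Expanded system}]
The expanded system of \eqref{eq:smp} has the state $\tx_t\in\R^{n(n+1)/2}$ and the dynamics
\begin{equation}\label{eq:expanded}
\tx_{t+1}=\mathcal{C}(F(\tth_t,K))\,\tx_t,
\qquad
F(\tth_t,K):=\sum_{k=1}^N[\tth_t]_kF^{(k)}(K),
\end{equation}
where $\tth_t:=\phi(\theta_t)$.
\end{definition}

As $(\theta_t)$ ranges over the admissible sequences, $(\tth_t)$ ranges over all sequences in $\phi(\mathbb{S}_\theta)$ in the TV case, and over all constant ones in the TI case. Quantifying over $(\theta_t)$ below is therefore the same as quantifying over $(\tth_t)$, as is done in \cite{IF}.

\begin{definition}[\textbf{Stability of the expanded system}]
The system \eqref{eq:expanded} is robustly stable if $\tx_t\to0$ for every $\tx_0$ and every admissible sequence. It is exponentially robustly stable with rate $\tb\in(0,1)$ if some $\ta>0$ satisfies
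\begin{equation}\label{eq:es}
\|\tx_t\|\le\ta\,\tb^{t}\|\tx_0\|
\end{equation}
for all $\tx_0$, all admissible sequences, and all $t$.
\end{definition}

\subsection{Problem statements}

The first problem is our main concern, and the second is its application.

\textbf{\textit{Problem 1 (stability equivalence).}} Show that each stability property of \eqref{eq:smp} is equivalent to its counterpart for \eqref{eq:expanded}, with no loss in the rate.

\textbf{\textit{Problem 2 (matrix inequalities).}} Deduce sufficient conditions for a gain $K$ to stabilize \eqref{eq:smp}.

\section{Proposed proof}\label{sec:method}

\subsection{Overview}

Section \ref{sec:key} writes every trajectory of the expanded system as the expectation of a product of three matrices. Section \ref{sec:equiv} solves Problem 1 by taking the trace of this product for one direction and its norm for the other. Appendices \ref{pf:formula} and \ref{pf:equiv} contain this entire argument. Section \ref{sec:mi} then turns to Problem 2.

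\subsection{Key idea: Solving the expanded system from any initial state}\label{sec:key}

Let $\Phi_0:=I_n$ and $\Phi_{t+1}:=\Acl{t}\Phi_t$ define the random transition matrix, so that $x_t=\Phi_tx_0$. Every $\tx_0$ equals $\vh(X)$ for exactly one symmetric matrix $X$.

\begin{theorem}[\textbf{Solution formula}]\label{thm:formula}
For every admissible sequence and every symmetric $X\in\R^{n\times n}$, the solution of \eqref{eq:expanded} from $\tx_0=\vh(X)$ is
\begin{equation}\label{eq:formula}
\tx_t=\vh\big(\E[\Phi_tX\Phi_t^\top]\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:formula}.
\end{proof}

\begin{remark}[\textbf{Contribution of Theorem \ref{thm:formula}}]
The case $X=x_0x_0^\top$ reads $\tx_t=\vh(\E[x_tx_t^\top])$ and is \cite[Theorem 1]{IF}. Allowing any rank and any signature costs nothing in the induction, and it leaves no initial states to be treated afterwards.
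\end{remark}

\subsection{Solution to Problem 1: Stability equivalence}\label{sec:equiv}

We now state the main theorem, which combines \cite[Theorems 2 and 3]{IF}.

\begin{theorem}[\textbf{Stability equivalence}]\label{thm:equiv}
Under Assumption \ref{ass:smp}, the following hold for every gain $K$, in both the TI and TV cases.
\begin{enumerate}
\item Robust MS stability of \eqref{eq:smp} is equivalent to robust stability of \eqref{eq:expanded}.
\item For each $\beta\in(0,1)$, exponential robust MS stability of \eqref{eq:smp} with rate $\beta$ is equivalent to exponential robust stability of \eqref{eq:expanded} with rate $\tb=\beta^2$. Given $\alpha$, one may take $\ta=\sqrt2\,n\alpha^2$. Given $\ta$, one may take $\alpha^2=\sqrt n\,\ta$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:equiv}.
\end{proof}

\begin{remark}[\textbf{Comparison with the original proof}]
The single estimate \eqref{eq:upper} replaces the mixed moment bounds, the rank-one basis, and the coefficient estimates of \cite[Appendices B and C]{IF}. The constant obtained there is $\ta=(\sqrt3/2)(3n-1)n^{3/2}\alpha^2$.
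\end{remark}

Symmetry of $X$ is used only to pass between $\vc$ and $\vh$. The compression can therefore be dropped.

\begin{corollary}[\textbf{Uncompressed expanded system}]\label{cor:full}
Theorem \ref{thm:equiv} remains true when \eqref{eq:expanded} is replaced by $z_{t+1}=F(\tth_t,K)z_t$ on all of $\R^{n^2}$.
\end{corollary}
\begin{proof}
By \eqref{eq:recursion} in Appendix \ref{pf:formula}, the solution from $z_0=\vc(X)$ is $z_t=\vc(\E[\Phi_tX\Phi_t^\top])$ for any $X\in\R^{n\times n}$. With $\vc$ in place of $\vh$, \eqref{eq:norms} holds for all such $X$, and Appendix \ref{pf:equiv} applies word for word.
\end{proof}

\begin{remark}[\textbf{Comparison with rank-one decompositions}]
Real matrices $xx^\top$ span only the symmetric matrices, so a proof by decomposition needs a further argument to reach Corollary \ref{cor:full}. In the i.i.d.\ case, \cite[Lemmas 1 and 2]{Moussa} supplies one through a completely positive representation, a singular value decomposition, and Gelfand's formula. None of these is needed here.
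\end{remark}

\subsection{Solution to Problem 2: Analysis and controller design}\label{sec:mi}

Write $\Gamma^{(k)}:=\mathcal{C}(F^{(k)}(K))$. For symmetric $P^{(k)}$ and square $G$ of order $n(n+1)/2$, put
\[
S^{(k)}_{\mathrm{cmi}}(\tb):=
\begin{bmatrix}
\tb^2P^{(k)}&\Gamma^{(k)\top}G\\
G^\top\Gamma^{(k)}&G+G^\top-P^{(k)}
\end{bmatrix}.
\]
The next statement contains \cite[Theorems 4--6 and Corollary 1]{IF}.

\begin{theorem}[\textbf{Stability conditions}]\label{thm:lmi}
Let $P^{(1)},\dots,P^{(N)}\succ0$, and in the TV case let them be equal.
\begin{enumerate}
\item If $\tb\in(0,1)$ and $S^{(k)}_{\mathrm{cmi}}(\tb)\succeq0$ for all $k$, then \eqref{eq:expanded} is exponentially robustly stable with rate $\tb$, and \eqref{eq:smp} is exponentially robustly MS stable with rate $\tb^{1/2}$.
\item If $S^{(k)}_{\mathrm{cmi}}(1)\succ0$ for all $k$, then the same conclusions hold for some $\tb\in(0,1)$.
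\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:lmi}.
\end{proof}

For design, take symmetric $Q^{(k)}$, $H\in\R^{n\times n}$, and $L\in\R^{m\times n}$ as unknowns. Put $D:=\mathcal{C}(H\otimes H)$ and
\begin{align*}
\Fk{qmi}&:=\mathcal{C}\big(\Fk{aa}(H\otimes H)-\Fk{ab}(H\otimes L)-\Fk{ba}(L\otimes H)+\Fk{bb}(L\otimes L)\big),\\
S^{(k)}_{\mathrm{qmi}}(\tb)&:=
\begin{bmatrix}
\tb^2Q^{(k)}&(\Fk{qmi})^\top\\
\Fk{qmi}&D+D^\top-Q^{(k)}
\end{bmatrix}.
\end{align*}
These quadratic matrix inequalities lead to a gain as in \cite[Theorem 7]{IF}.

\begin{theorem}[\textbf{Controller design}]\label{thm:qmi}
Let $Q^{(1)},\dots,Q^{(N)}\succ0$, and in the TV case let them be equal. Suppose that $S^{(k)}_{\mathrm{qmi}}(\tb)\succeq0$ for all $k$ with $\tb\in(0,1)$ (resp.\ $S^{(k)}_{\mathrm{qmi}}(1)\succ0$ for all $k$). Then $H$ and $D$ are invertible, and
\[
K=LH^{-1},\qquad G=D^{-1},\qquad P^{(k)}=G^\top Q^{(k)}G
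\]
satisfy the hypotheses of Theorem \ref{thm:lmi} (i) (resp.\ (ii)).
\end{theorem}
\begin{proof}
See Appendix \ref{pf:qmi}.
\end{proof}

\section{Demonstration with examples}\label{sec:demo}

Two examples show that both constants in Theorem \ref{thm:equiv} (ii) must grow with $n$. Let $\xi_0,\xi_1,\dots$ be independent standard normal vectors in $\R^n$. Take $N=1$, $B_t=0$, and $\beta\in(0,1)$.

\begin{example}[\textbf{From $\ta$ to $\alpha$}]
For $A_t=\beta\xi_te_1^\top$, we have $\E[\Phi_tX\Phi_t^\top]=\beta^{2t}[X]_{1,1}I_n$ when $t\ge1$. Thus $\ta=\sqrt n$ is valid, while $x_0=e_1$ forces $\alpha^2\ge n$. The factor $\sqrt n$ in $\alpha^2=\sqrt n\,\ta$ is therefore optimal.
\end{example}

\begin{example}[\textbf{From $\alpha$ to $\ta$}]
For $A_t=\beta e_1\xi_t^\top$, we have $\E[\Phi_tX\Phi_t^\top]=\beta^{2t}\tr(X)e_1e_1^\top$ when $t\ge1$. Thus $\alpha=1$ is valid, while $X=I_n$ forces $\ta\ge\sqrt n$. We do not claim that the factor $\sqrt2\,n$ is optimal.
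\end{example}

\section{Conclusion}\label{sec:conclusion}

This paper reproved the equivalence between the robust MS stability of an SMP system and the robust stability of its expanded system, including the exact relation between the exponential rates. Section \ref{sec:key} used independence over time to solve the expanded system from any initial state. A trace and a Frobenius norm then gave the two directions in Section \ref{sec:equiv}. The sufficient conditions for analysis and design followed in Section \ref{sec:mi}.

\appendix

\section{Proof of Theorem \ref{thm:formula}}\label{pf:formula}

First, we compute one step. For any deterministic $X\in\R^{n\times n}$, let
\[
Y:=\begin{bmatrix}X&-XK^\top\\-KX&KXK^\top\end{bmatrix}.
\]
When \eqref{eq:Fk} is applied to $\vc(X)$, the four matrices in \eqref{eq:columns} act on the vectorizations of the four blocks of $Y$. Hence
\[
F^{(k)}(K)\vc(X)=\sum_{i,j=1}^{n+m}[Y]_{i,j}\vc(M^{(k)}_{i,j}).
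\]
If $w_1,\dots,w_{n+m}$ are the columns of $[A_t,B_t]$, then $\Acl{t}X\Acl{t}^\top=\sum_{i,j}[Y]_{i,j}w_iw_j^\top$. The $(i,j)$ block of \eqref{eq:moment} says that $\E[w_iw_j^\top]=\sum_k[\tth_t]_kM^{(k)}_{i,j}$. Therefore
\begin{equation}\label{eq:step}
\vc\big(\E[\Acl{t}X\Acl{t}^\top]\big)=F(\tth_t,K)\vc(X).
\end{equation}

Next, put $X_t:=\E[\Phi_tX\Phi_t^\top]$. The matrices $\Acl{t}$ and $\Phi_t$ are independent. It follows by induction that $\Phi_t$ is square integrable, and averaging over $\Phi_t$ first gives $X_{t+1}=\E[\Acl{t}X_t\Acl{t}^\top]$. By \eqref{eq:step},
\begin{equation}\label{eq:recursion}
\vc(X_{t+1})=F(\tth_t,K)\vc(X_t),\qquad X_0=X.
\end{equation}
If $X$ is symmetric, so is $X_t$, and $\vc(X_t)=\Cd\vh(X_t)$. Multiplying \eqref{eq:recursion} by $\Ce$ then shows that $\vh(X_t)$ solves \eqref{eq:expanded}. \qed

\section{Proof of Theorem \ref{thm:equiv}}\label{pf:equiv}

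Fix an admissible sequence, and set $\tb=\beta^2$. No constant below depends on the sequence.

First, we pass from the expanded system to the SMP system. Given $x_0$, choose $\tx_0=\vh(x_0x_0^\top)$. By \eqref{eq:norms} and \eqref{eq:formula}, we have $\|\tx_0\|\le\|x_0\|^2$ and
\begin{equation}\label{eq:lower}
\E[\|x_t\|^2]=\tr\big(\E[\Phi_tx_0x_0^\top\Phi_t^\top]\big)\le\sqrt n\,\|\tx_t\|.
\end{equation}
Under robust stability, the right-hand side tends to zero. Under \eqref{eq:es}, it is at most $\sqrt n\,\ta\beta^{2t}\|x_0\|^2$.

Next, we prove the converse. Given any $\tx_0=\vh(X)$ with $X$ symmetric, \eqref{eq:norms} and \eqref{eq:formula} give
\begin{equation}\label{eq:upper}
\|\tx_t\|
\le\E\big[\|\Phi_tX\Phi_t^\top\|_\Fro\big]
\le\|X\|_\Fro\,\E\big[\|\Phi_t\|_\Fro^2\big]
\le\sqrt2\,\|\tx_0\|\sum_{i=1}^n\E\big[\|\Phi_te_i\|^2\big].
\end{equation}
Here $\Phi_te_i$ is the state of \eqref{eq:smp} started from $e_i$. Under robust MS stability, the sum tends to zero. Under \eqref{eq:ems}, it is at most $n\alpha^2\beta^{2t}$. \qed

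\section{Proof of Theorem \ref{thm:lmi}}\label{pf:lmi}

For (i), fix an admissible sequence. In both the TI and TV cases, $P:=\sum_k[\tth_t]_kP^{(k)}$ does not depend on $t$. Evaluate the quadratic form of $\sum_k[\tth_t]_kS^{(k)}_{\mathrm{cmi}}(\tb)\succeq0$ at $[\tx_t^\top,-\tx_{t+1}^\top]^\top$. Since $\tx_{t+1}=\sum_k[\tth_t]_k\Gamma^{(k)}\tx_t$, the terms containing $G$ cancel, leaving
\[
\tx_{t+1}^\top P\tx_{t+1}\le\tb^2\,\tx_t^\top P\tx_t.
\]
Choose $c_1,c_2>0$ with $c_1I\preceq P^{(k)}\preceq c_2I$ for all $k$. The same bounds hold for $P$, so iteration gives \eqref{eq:es} with $\ta=\sqrt{c_2/c_1}$. Theorem \ref{thm:equiv} (ii) gives the claim for \eqref{eq:smp}.

For (ii), the finitely many strict inequalities persist for some $\tb<1$ by continuity, and (i) applies. \qed

\section{Proof of Theorem \ref{thm:qmi}}\label{pf:qmi}

The lower right block gives $D+D^\top\succeq Q^{(k)}\succ0$, so $D$ is invertible. For symmetric $X$, we have $D\vh(X)=\vh(HXH^\top)$. If $Hy=0$, taking $X=yy^\top$ shows that $y=0$, so $H$ is invertible. Multiplying the same identity by $\Cd$ gives $\Cd D=(H\otimes H)\Cd$. Since $L=KH$,
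\[
\Fk{qmi}=\Ce F^{(k)}(K)(H\otimes H)\Cd=\Gamma^{(k)}D.
\]
With $G=D^{-1}$, we obtain $P^{(k)}=G^\top Q^{(k)}G\succ0$ and, for every $\tb$,
\[
S^{(k)}_{\mathrm{cmi}}(\tb)=
\begin{bmatrix}G&0\\0&G\end{bmatrix}^\top
S^{(k)}_{\mathrm{qmi}}(\tb)
\begin{bmatrix}G&0\\0&G\end{bmatrix}.
\]
This congruence preserves both definiteness and semidefiniteness, and equal $Q^{(k)}$ give equal $P^{(k)}$. \qed

\end{document}
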